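\documentclass[12pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\lat}{\mathsf{LAT}}
\newcommand{\elat}{\mathsf{ELAT}}
\newcommand{\lp}{\mathsf{LP}}
\newcommand{\hV}{\widehat{V}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\pred}{\mathrm{pred}}

\title{A Deterministic 6.27-Approximation Algorithm\\ for the A Priori Traveling Repairman}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An instance of the {\em a priori} traveling repairman problem consists of a symmetric metric with a root, in which each vertex is active independently with its own probability. One master tour has to be fixed in advance and is then shortcut to the active vertices. Its cost is the expected sum of their arrival times. G{\o}rtz, Nagarajan and Navidi gave a $6.27\rho$-approximation algorithm, where $\rho$ is the approximation ratio for equal probabilities; the known value of $\rho$ is a large constant. We remove the factor $\rho$ and give a deterministic polynomial-time $6.27$-approximation algorithm for arbitrary independent probabilities. The main new ingredient is a linear program that attaches vertices to sampled trees by a {\em symmetric} fractional assignment. Symmetry allows us to round this program without losing either cost or coverage on average.
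\end{abstract}

\noindent{\bf Keywords:} Traveling Repairman Problem, A Priori Optimization, Approximation Algorithms, LP Rounding

\section{Introduction}

A service vehicle often faces a different set of customers every day, and it may be impractical to plan each day from scratch. In {\em a priori} optimization~\cite{Jaillet,BJO}, the planner uses the distribution of the daily demand to fix one ordering of all potential customers. On each day the vehicle follows this ordering and skips those who need no service.

We study this model for the traveling repairman problem (TRP), also called the minimum latency problem, where a route is judged by the total waiting time of the customers. For the deterministic TRP, a ratio of about $3.59$ has been known since 2003~\cite{CGRT}. The known guarantees for the {\em a priori} TRP are also constant~\cite{vES,GNN}, but much larger. This paper brings the {\em a priori} ratio within a factor $1.75$ of the deterministic ratio of~\cite{CGRT}.

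\subsection{Problem Definition.}

The input is a set $V$ of $n$ vertices, a root $r\notin V$, distances $d$ on $V\cup\{r\}$, and a probability $p_v$ for each $v\in V$. All numbers are rational. The distances are non-negative and symmetric, and they obey the triangle inequality. A random {\em active set} $A$ includes each $v$ independently with probability $p_v$.

A {\em master tour} $\tau$ is an ordering of $V$. Let $\tau_A$ be the path that starts at $r$ and visits $A$ in this order. The {\em latency} $\lat^A_\tau(v)$ of $v\in A$ is the length of $\tau_A$ up to $v$. We seek a master tour minimizing
$$\elat_\tau=\E_A\Big[\sum_{v\in A}\lat^A_\tau(v)\Big],$$
and $\opt$ denotes the minimum over all master tours. We write $p(U)=\sum_{v\in U}p_v$ and call this the {\em mass} of $U$. For a tree $T$, its length is $d(T)$, and $d(v,T)$ is the distance from $v$ to the nearest vertex of $T$.

\subsection{Results.}

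\begin{theorem}\label{thm:main}
The {\em a priori} traveling repairman problem on symmetric metrics, with arbitrary independent probabilities, has a deterministic polynomial-time $6.27$-approximation algorithm.
\end{theorem}

The best previous guarantee that we know of is the ratio $6.27\rho$ of G{\o}rtz, Nagarajan and Navidi~\cite{GNN}, where $\rho$ is the approximation ratio for the {\em uniform} case of equal probabilities. They use the algorithm of van Ee and Sitters~\cite{vES} for that case and point out that its constant is large. The uniform case contains the deterministic TRP. So even a uniform algorithm matching the deterministic ratio of~\cite{CGRT} would only give about $22.5$ by this route. Theorem~\ref{thm:main} is what the bound $6.27\rho$ would give if the uniform case could be solved exactly.

The two occurrences of $6.27$ have unrelated origins. In~\cite{GNN} the number comes from $(e/(e-1))^4$. Here it is an upper bound on $\gamma\beta$, where $\gamma=3.5911\ldots$ is the solution of $\gamma\ln\gamma=\gamma+1$ that appears in the deterministic TRP, and $\beta=1.7458$ is our price for not knowing the active set. The exponent in our running time is a very large constant, which we have not tried to reduce.

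The factor $\gamma$ is available only if one can find cheap partial solutions that leave essentially no more demand waiting than the prefixes of an optimal tour do. Finding them is the main difficulty in the {\em a priori} setting. We do this with a new linear program and its rounding (Lemma~\ref{lem:round}).

\subsection{Related Work.}

The first constant-factor algorithm for the deterministic TRP is due to Blum et al.~\cite{Blum}, who concatenated tours of geometrically growing length. Goemans and Kleinberg~\cite{GK} chose the tours by a shortest-path computation and obtained the constant $\gamma$ for this step. Archer, Levin and Williamson~\cite{ALW} showed that it is enough to control the lower convex envelope of the available trees. Chaudhuri et al.~\cite{CGRT} reached the ratio $\gamma$ by comparing trees with optimal paths. Post and Swamy~\cite{PS} obtained such trees from preflow relaxations, using an arborescence packing theorem of Bang-Jensen, Frank and Jackson~\cite{BFJ}. The tree variables of our linear program come from~\cite{PS}, and Section~\ref{sec:concat} adapts the arguments of~\cite{GK,ALW}.

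For the {\em a priori} traveling salesman problem, Shmoys and Talwar~\cite{ST} gave a randomized $4$-approximation that builds a tree on a random sample and attaches every other vertex to it. Blauth, Neuwohner, Puhlmann and Vygen~\cite{BNPV} improved the ratio to $3.1$. They sample at a reduced rate, and their analysis uses the subadditivity of the total length of the edges that skip a given number of positions in the optimal tour. We use all of these ideas. Recently, MacRury, Miyake and Toriello~\cite{MMT} applied sampling to an online prize-collecting problem. Their guarantee is on the sum of travel cost and penalties, whereas we have to preserve the amount of unserved demand.

The {\em a priori} TRP was first approximated within a constant factor in~\cite{vES} for uniform probabilities, and in~\cite{GNN} for general independent probabilities. From~\cite{GNN} we take the use of co-located copies, the postponement of vertices of tiny probability, and a perturbation lemma. We do not use an algorithm for the uniform case.

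\section{{\em A Priori} TRP via Symmetric Assignments}

Our master tour is a concatenation of {\em routes}. A route is a pair $F=(T,U)$, where $T$ is a tree containing $r$ and $U\subseteq V$. The vehicle walks around $T$ and makes a round trip from $T$ to each active vertex of $U$. The {\em cost} and the {\em waiting mass} of $F$ are
$$c(F)=d(T)+\sum_{v\in U}p_v\,d(v,T)\qquad\text{and}\qquad w(F)=p(V\setminus U).$$
The route is {\em complete} if $U=V$, and the {\em empty route} is $(\{r\},\emptyset)$. We will compute a family of routes with a good trade-off between $c$ and $w$. Their trees are built on samples of the vertices, and a linear program decides which parts of each sample to connect.

\paragraph{Copies.}
Set $\sigma=0.7$ and $\beta=1.7458$. A small rational constant $\varepsilon\in(0,1/2)$ and a large constant integer $K\ge150$ are fixed in Section~\ref{sec:overall}. Let $\alpha=10K/2^u$, where $u$ is the least integer for which $\alpha\le\varepsilon^2/n$. The algorithm first sets aside the vertices of very small probability and rounds the other probabilities down to multiples of $\alpha$. Until Section~\ref{sec:overall}, the symbols $V$, $p$ and $\opt$ refer to the resulting instance, in which each $p_v$ is a positive multiple of $\alpha$.

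Let $\hV$ contain $p_v/\alpha$ co-located copies of each $v\in V$. Put $m=|\hV|$ and $N=\alpha m=p(V)$. Trees are allowed to use copies as their vertices.

\paragraph{Samples.}
For each rate $\lambda\in\{\sigma,1\}$ we define a small sample space $\cS_\lambda$ of subsets of $\hV$. Take the smallest field $\mathbb F$ of characteristic two with at least $\max\{m,2^u\}$ elements, and identify the copies with distinct elements of $\mathbb F$. The number $q=\lambda\alpha/K$ is a multiple of $2^{-u}$, so we can fix a set $D\subseteq\mathbb F$ of size $q|\mathbb F|$. Choose $K$ polynomials $g_1,\dots,g_K$ of degree at most three over $\mathbb F$, independently and uniformly, and set
$$S_k=\{i\in\hV: g_k(i)\in D\},\qquad S=S_1\cup\dots\cup S_K .$$
Thus the sets $S_k$ are independent, and within each of them the copies appear $4$-wise independently with probability $q$. We let $\cS_\lambda$ be the list of all $|\mathbb F|^{4K}$ outcomes $S$, with repetitions, under the uniform distribution. Define
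$$P_\lambda(h)=(1+\lambda h/K)^{-K}\qquad\text{for } h\ge0 .$$
Lemma~\ref{lem:sample} will show that $S$ misses any given set $W$ with probability at most $P_\lambda(\alpha|W|)$.

\paragraph{The linear program.}
Let $\kappa\le N$ be a target for the mass to be served. For each $S\in\cS_\sigma$ there is a vector $x^S$, indexed by the arcs of the complete digraph on $S\cup\{r\}$, that describes a fractional tree. The variable $y_j$ is the extent to which this tree must reach copy $j$ whenever $j$ is sampled; it does not depend on $S$. For $i\in\hV$ and $j\in\hV\cup\{r\}$, the variable $z_{ij}$ is the extent to which $i$ is attached to $j$. We write $\lp(\kappa)$ for the following program and also for its value.
\begin{align}
\min\quad \E_{S\in\cS_\sigma}\Big[\sum_a d(a)\,x^S_a\Big]&+\alpha\sum_{i,j}d(i,j)\,z_{ij}\notag\\
\text{s.t.}\qquad x^S(\delta^{\rm in}(j))&\ge x^S(\delta^{\rm out}(j)) &&\forall S\in\cS_\sigma,\ j\in S,\label{lp:preflow}\\
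x^S(\delta^{\rm in}(W))&\ge y_j &&\forall S\in\cS_\sigma,\ j\in W\subseteq S,\label{lp:cut}\\
\textstyle\sum_{j\in W}z_{ij}&\le\big(1-P_\sigma(\alpha|W|)\big)\,y_i &&\forall i\in\hV,\ W\subseteq\hV,\label{lp:hit}\\
\textstyle\sum_{j\in\hV\cup\{r\}}z_{ij}&\le y_i\le1 &&\forall i\in\hV,\label{lp:total}\\
z_{ij}&=z_{ji} &&\forall i,j\in\hV,\label{lp:sym}\\
\textstyle\alpha\sum_{i,j}z_{ij}&\ge\kappa,\qquad x,y,z\ge0.\label{lp:cover}
\end{align}
Constraints~\eqref{lp:cut} can be separated by minimum cuts, and constraints~\eqref{lp:hit} by sorting the values $z_{ij}$ for each $i$. So the ellipsoid method solves $\lp(\kappa)$ in polynomial time. To turn $x^S$ into trees we use the following result. It is Theorem~3.1 of~\cite{PS} after scaling the weights by a common denominator.

\begin{theorem}[\cite{BFJ,PS}]\label{thm:pack}
Let $x$ be non-negative rational arc weights on a digraph with root $r$, such that $x(\delta^{\rm in}(j))\ge x(\delta^{\rm out}(j))$ for all $j\ne r$. In polynomial time one can list a probability distribution over out-arborescences rooted at $r$, not necessarily spanning, with the following properties. Each arc $a$ is used with probability at most $x_a$. Each vertex $j\neq r$ is included with probability at least $\min\{1,\mathrm{cut}(j)\}$, where $\mathrm{cut}(j)$ is the minimum weight of a directed $r$--$j$ cut.
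\end{theorem}

\begin{algorithm}[ht]
\caption{Computing the master tour}\label{alg}
\begin{algorithmic}[1]
\State Let $Y$ be the set of vertices with $p_v<\varepsilon/n$, and $X$ the set of all other vertices. Round the probabilities in $X$ down to multiples of $\alpha$. Steps~\ref{st:mst}--\ref{st:tour} work on this rounded instance, and are skipped if $X=\emptyset$.
\State\label{st:mst}Let $\cT$ contain a minimum spanning tree of $S\cup\{r\}$ for each $S\in\cS_1$.
\State For $\ell=0,1,\dots,m$, solve $\lp(\alpha\ell-3/8)$, apply Theorem~\ref{thm:pack} to each $x^S$, and add all the resulting trees to $\cT$.
\State Let $\cF$ consist of the empty route and the routes $(T,\{v:d(v,T)\le\mu\})$ for all $T\in\cT$ and $\mu\ge0$.
\State\label{st:path}In the complete digraph on $\cF$, give arc $(F,F')$ the length $c(F')\,(w(F)+w(F')+1)$. Find a shortest path from the empty route to the set of complete routes.
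\State\label{st:tour}Turn this path into a master tour $\pi$ on $X$ using Lemma~\ref{lem:concat}.
\State \Return $\pi$ followed by the vertices of $Y$ in any order.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} puts these pieces together. For fixed $\varepsilon$ and $K$ we have $m=O(n^2)$ and $|\cS_\lambda|=n^{O(K)}$, and each tree gives at most $n+1$ routes. Hence the running time is polynomial. All samples and trees are enumerated, so no random choices are made.

\subsection{Overview of Analysis.}

The quality of the family $\cF$ is measured by the non-increasing function
$$f(b)=\min\big\{\E[w(F)]\ :\ F\text{ is a random member of }\cF\text{ with }\E[c(F)]\le b\big\},\qquad b\ge0,$$
and by the least cost $b^*$ of a complete route in $\cF$.

Section~\ref{sec:round} shows that the rounding loses nothing, in the sense that $f(\lp(\kappa))\le N-\kappa$. Section~\ref{sec:opt} defines a length $L(M)$ for the prefix of mass $M$ of an optimal master tour. It shows that the linear program can serve mass $M-3/8$ at a cost of about $\beta L(M)$, and that $b^*$ is at most about $2L(N)$. It also proves the lower bound $\opt\ge\int_0^NL(M)\,dM+L(N)$. Section~\ref{sec:concat} bounds the expected latency of $\pi$ by $\gamma\int f$ plus a multiple of $b^*$. These bounds are combined in Section~\ref{sec:overall}. There the extra term $L(N)$ in the lower bound pays for both the missing mass $3/8$ and the multiple of $b^*$.

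\subsection{Analysis of the Rounding.}\label{sec:round}

We need just one property of the samples.

\begin{lemma}\label{lem:sample}
Let $S$ be drawn from $\cS_\lambda$, and let $I,W\subseteq\hV$ be disjoint with $|I|\le2$. Then
$$\Pr[I\subseteq S\text{ and }S\cap W=\emptyset]\le(\lambda\alpha)^{|I|}\,P_\lambda(\alpha|W|).$$
\end{lemma}
\begin{proof}
Fix an index $k(i)\in\{1,\dots,K\}$ for each $i\in I$, and condition on the event that $i\in S_{k(i)}$ for all $i\in I$. This event has probability $q^{|I|}$. Under the conditioning, the sets $S_k$ remain independent, and the members of $W$ appear in each $S_k$ pairwise independently with probability $q$. So $|S_k\cap W|$ has mean $\nu=q|W|$ and second moment at most $\nu+\nu^2$. By the Cauchy--Schwarz inequality it is zero with probability at most $1/(1+\nu)$. Hence $S$ misses $W$ with conditional probability at most $(1+\nu)^{-K}=P_\lambda(\alpha|W|)$. The lemma follows by summing over the $K^{|I|}$ choices of indices, since $Kq=\lambda\alpha$.
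\end{proof}

Theorem~\ref{thm:pack} says nothing about which vertices appear in a tree together. In the next proof, each copy $i$ therefore relies on a single sampled neighbor. This turns the assignment $z_{ij}$ into $z_{ij}\,y_j/y_i$, which may be much smaller. By symmetry, however, copy $j$ then gains at least as much as copy $i$ loses.

\begin{lemma}\label{lem:round}
Let $\kappa$ be a target used by Algorithm~\ref{alg} for which $\lp(\kappa)$ is feasible. Then $f(\lp(\kappa))\le N-\kappa$.
\end{lemma}
\begin{proof}
Let $(x,y,z)$ be the computed optimal solution and put $y_r=1$. Draw $S$ from $\cS_\sigma$, and then draw $T$ from the distribution that Theorem~\ref{thm:pack} gives for $x^S$. Then $\E[d(T)]$ is at most the first term of the objective. By~\eqref{lp:cut} and $y_j\le 1$, we have $\Pr[j\in T\mid S]\ge y_j$ for all $j\in S\cup\{r\}$.

Fix $\mu\ge0$ and a copy $i$ with $y_i>0$. For $j\in\hV\cup\{r\}$ let $\theta_j=y_j\,(\mu-d(i,j))^+$, where $t^+=\max\{t,0\}$. Then
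$$\E\big[(\mu-d(i,T))^+\mid S\big]\ge\max_{j\in S\cup\{r\}}\theta_j .$$
For $t\geq0$ let $W_t=\{j\in\hV\cup\{r\}:\theta_j>t\}$. The set $S\cup\{r\}$ meets $W_t$ with probability at least $\sum_{j\in W_t}z_{ij}/y_i$. If $r\in W_t$, this follows from~\eqref{lp:total}. Otherwise it follows from~\eqref{lp:hit} and Lemma~\ref{lem:sample} with $I=\emptyset$. Integrating over $t$ gives
\begin{equation}\label{eq:gain}
\E\big[(\mu-d(i,T))^+\big]\ge\sum_{j\in\hV\cup\{r\}}\frac{y_j}{y_i}\,z_{ij}\,(\mu-d(i,j))^+ .
\end{equation}

We now sum~\eqref{eq:gain} over all copies $i$ with $y_i>0$. If $i\ne j$ are copies with $z_{ij}>0$, then $y_i,y_j>0$ by~\eqref{lp:total} and~\eqref{lp:sym}. Since $z$ and $d$ are symmetric, the terms $(i,j)$ and $(j,i)$ add up to
$$\Big(\frac{y_j}{y_i}+\frac{y_i}{y_j}\Big)z_{ij}\,(\mu-d(i,j))^+\ \ge\ (z_{ij}+z_{ji})\,(\mu-d(i,j))^+ .$$
The terms with $j=i$ or $j=r$ have $y_j/y_i\ge1$. Copies $i$ with $y_i=0$ have $z_{ij}=0$ for all $j$. Using~\eqref{lp:cover}, we conclude that
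$$\alpha\sum_{i\in\hV}\E\big[(\mu-d(i,T))^+\big]\ \ge\ \alpha\sum_{i,j}z_{ij}\,(\mu-d(i,j))\ \ge\ \mu\kappa-\alpha\sum_{i,j}d(i,j)\,z_{ij}.$$

The route $F=(T,\{v:d(v,T)\le\mu\})$ belongs to $\cF$ and satisfies
$$c(F)+\mu\,w(F)=d(T)+\mu N-\alpha\sum_{i\in\hV}(\mu-d(i,T))^+ .$$
Taking expectations, we obtain
\begin{equation}\label{eq:lagr}
\min_{F\in\cF}\big(c(F)+\mu\,w(F)\big)\le\lp(\kappa)+\mu\,(N-\kappa)\qquad\text{for all }\mu\ge0 .
\end{equation}

Suppose that $f(\lp(\kappa))>N-\kappa$. Then the point $(\lp(\kappa),N-\kappa)$ lies outside the polyhedron $\mathrm{conv}\{(c(F),w(F)):F\in\cF\}+\mathbb R^2_{\ge0}$. So there are $\nu_1,\nu_2\ge0$ with $\nu_1c(F)+\nu_2w(F)>\nu_1\lp(\kappa)+\nu_2(N-\kappa)$ for all $F\in\cF$. We have $\nu_1>0$, because $\cF$ contains a complete route and $\kappa\le N$. This contradicts~\eqref{eq:lagr} for $\mu=\nu_2/\nu_1$.
\end{proof}

\subsection{Analysis of the Optimal Tour.}\label{sec:opt}

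Fix an optimal master tour. Number the copies $1,\dots,m$ in its order, keeping the copies of each vertex together. We lay them out on the real line: copy $i$ occupies the interval $I_i=((i-1)\alpha,i\alpha]$, and the root occupies $(-\infty,0]$. For reals $s,t\le N$, let $d(s,t)$ be the distance between the occupants of $s$ and $t$. Let $Z$ be an exponential random variable of rate one. For $0\le M\le N$ and $h\ge0$ define
$$C_M(h)=\int_0^Md(t-h,t)\,dt\qquad\text{and}\qquad L(M)=\E[C_M(Z)].$$
The function $L$ is non-decreasing, and $L(0)=0$.

\begin{lemma}\label{lem:lb}
$\opt\ge\int_0^NL(M)\,dM+L(N)$.
\end{lemma}
\begin{proof}
Let $\eta(t)=\E[d(t-Z,t)]$, so that $L(M)=\int_0^M\eta(t)\,dt$. Consider a Poisson process of rate one on the real line. The last point before $t$ is distributed as $t-Z$. By the Mecke formula, the path from $r$ through the points in $(0,t)$ has expected length $\int_0^t\eta(s)\,ds=L(t)$. If we extend this path to $t$, its expected length becomes $L(t)+\eta(t)$.

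Suppose $t$ is occupied by a copy of $v$. The extended path follows the optimal order and ends at $v$. It visits each earlier vertex $v'$ independently with probability $1-e^{-p_{v'}}\le p_{v'}$. By the triangle inequality, inserting further vertices cannot shorten it. So $L(t)+\eta(t)$ is at most the expected latency of $v$ in the optimal tour, conditioned on $v$ being active. The copies of $v$ occupy total length $p_v$, and integrating over $t\in(0,N]$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:subadd}
The function $C_M$ is subadditive, that is, $C_M(h+h')\le C_M(h)+C_M(h')$ for $h,h'\ge0$. Moreover, $\E[C_M(Z/g)]\le\max\{g,1/g\}\,L(M)$ for every $g>0$.
\end{lemma}
\begin{proof}
The triangle inequality gives $C_M(h+h')\le C_M(h)+\int_{-h}^{M-h}d(t-h',t)\,dt$. The integrand vanishes for $t\le0$, so the integral is at most $C_M(h')$.

If $g\ge1$, the density $ge^{-gh}$ of $Z/g$ is at most $g$ times the density of $Z$. If $g<1$, then $Z/g$ is distributed as a sum of independent copies of $Z$, where the number of terms is geometric with mean $1/g$. In this case the bound follows from subadditivity.
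\end{proof}

Our samples can be compared with a Poisson process whose rate is slightly random. Let $G$ have the gamma distribution with shape $K$ and mean one, independently of all other variables. Then
$$P_\lambda(h)=\E\big[e^{-\lambda Gh}\big]\qquad\text{and}\qquad\E[1/G]=\frac K{K-1}.$$
The error in this comparison will be the factor
$$\xi=e^{2\alpha}\cdot\E\big[\max\{G^2,G^{-2}\}\big].$$
The expectation here is at most $1+\E|G^2-G^{-2}|\le1+(\E[G^4]+\E[G^{-4}]-2)^{1/2}$. Also, $\E[G^k]=K^{-k}\,\Gamma(K+k)/\Gamma(K)$ tends to $1$ for each fixed integer $k$. Hence $\xi\to1$ as $K\to\infty$ and $\varepsilon\to0$, uniformly over all instances.

For a sample $S$ and a copy $i$, let $\pred(i)$ be the last member of $S$ before $i$, or $r$ if there is none. The next lemma bounds the cost of attaching all copies in a prefix to their predecessors, and the length of the path through the sampled copies of that prefix.

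\begin{lemma}\label{lem:pred}
Let $S$ be drawn from $\cS_\lambda$, let $M=\alpha\ell$ with $\ell\in\{0,\dots,m\}$, and put
$B_\lambda(M)=e^{2\alpha}\,\E\big[G^{-1}C_M(Z/(\lambda G))\big]$. Then
$$\E\Big[\alpha\sum_{i\le\ell}d(\pred(i),i)\Big]\le B_\lambda(M)\qquad\text{and}\qquad
\E\Big[\sum_{i\le\ell,\ i\in S}d(\pred(i),i)\Big]\le\lambda\,B_\lambda(M).$$
\end{lemma}
\begin{proof}
Write $P=P_\lambda$ and let
$$Q_i=P(\alpha(i-1))\,d(r,i)+\sum_{j<i}\lambda\alpha\,P(\alpha(i-j-1))\,d(j,i).$$
Apply Lemma~\ref{lem:sample}, taking $W$ to be the copies strictly between $i$ and its possible predecessor. This gives $\E[d(\pred(i),i)]\le Q_i$ and $\E[\mathbf 1_{i\in S}\,d(\pred(i),i)]\le\lambda\alpha\,Q_i$. It remains to show that $\alpha\sum_{i\le\ell}Q_i\le B_\lambda(M)$.

We have $0\le-P'\le\lambda P\le P$. It follows that $P(h)\le e^{2\alpha}P(h')$ for all $h,h'\ge0$ with $h'\le h+2\alpha$, and that $P(t)\le\int_t^\infty\lambda P(h)\,dh$. So for every $t\in I_i$ and $j<i$,
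$$\lambda\alpha\,P(\alpha(i-j-1))\le e^{2\alpha}\int_{I_j}\lambda P(t-s)\,ds\qquad\text{and}\qquad
P(\alpha(i-1))\le e^{2\alpha}\int_{-\infty}^0\lambda P(t-s)\,ds .$$
Therefore $Q_i\le e^{2\alpha}\int_0^\infty\lambda P(h)\,d(t-h,t)\,dh$. Integrating over $t\in I_i$ and summing over $i\le\ell$ yields
$$\alpha\sum_{i\le\ell}Q_i\le e^{2\alpha}\,\E\Big[\int_0^\infty\lambda e^{-\lambda Gh}\,C_M(h)\,dh\Big]=B_\lambda(M),$$
as required.
\end{proof}

To build a symmetric assignment, we attach each position of the line to the position at a random offset from it. The following lemma supplies the offset and is proved in Appendix~\ref{app:H}.

\begin{lemma}\label{lem:H}
There is a real random variable $H$, with a density that is an even function, such that:
\begin{itemize}
\item[(i)] $\Pr[H\in J]\le1-e^{-\sigma|J|}$ for every Borel set $J\subseteq\mathbb R$ of finite measure $|J|$;
\item[(ii)] $\E|H|\le0.745$;
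\item[(iii)] every bounded, measurable, subadditive function $C:[0,\infty)\to[0,\infty)$ satisfies
$$\sigma\,\E[C(Z/\sigma)]+\E[C(|H|)]\le\beta\,\E[C(Z)].$$
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:value}
For each $\ell\in\{0,\dots,m\}$ and $M=\alpha\ell$, the program $\lp(M-3/8)$ is feasible and has value at most $\xi\beta\,L(M)$. In addition, $b^*\le2\xi\,L(N)$.
\end{lemma}
\begin{proof}
Let $y_i=1$ for $i\le\ell$ and $y_i=0$ otherwise. Let $x^S$ be the incidence vector of the path from $r$ through $S\cap\{1,\dots,\ell\}$ in increasing order. Then~\eqref{lp:preflow} and~\eqref{lp:cut} hold. Let $\psi$ be the density of $H/G$, which is an even function. For $i,j\le\ell$ set
$$z_{ij}=\frac1\alpha\int_{I_i}\int_{I_j}\psi(s-t)\,ds\,dt\qquad\text{and}\qquad
z_{ir}=\frac1\alpha\int_{I_i}\int_{-\infty}^0\psi(s-t)\,ds\,dt,$$
and let all other entries of $z$ be zero. Constraints~\eqref{lp:total} and~\eqref{lp:sym} are immediate. Lemma~\ref{lem:H}(i) gives
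$$\Pr[H/G\in J]\le1-\E\big[e^{-\sigma G|J|}\big]=1-P_\sigma(|J|).$$
Applying this to the translates of $\bigcup_{j\in W}I_j$ proves~\eqref{lp:hit}. For~\eqref{lp:cover}, we use Lemma~\ref{lem:H}(ii) and $K\ge150$:
$$\alpha\sum_{i,j}z_{ij}=M-\int_0^M\Pr[H/G>M-t]\,dt\ \ge\ M-\frac{\E|H|}2\cdot\frac K{K-1}\ \ge\ M-\frac38 .$$

We turn to the objective. By Lemma~\ref{lem:pred}, its first term is at most $\sigma B_\sigma(M)$. Since $\psi$ is even and $d$ is symmetric, its second term is
$$\int_0^M\!\!\int_{-\infty}^M\psi(s-t)\,d(s,t)\,ds\,dt\ \le\ 2\int_0^M\!\!\int_{-\infty}^t\psi(s-t)\,d(s,t)\,ds\,dt\ =\ \E\big[C_M(|H|/G)\big].$$
Condition on $G$ and apply Lemma~\ref{lem:H}(iii) to the subadditive function $h\mapsto C_M(h/G)$. Together with Lemma~\ref{lem:subadd}, this bounds the sum of the two terms by
$$e^{2\alpha}\,\E\big[\max\{1,G^{-1}\}\cdot\beta\,C_M(Z/G)\big]\ \le\ \xi\beta\,L(M).$$

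Finally, draw $S$ from $\cS_1$ and let $T$ be the minimum spanning tree of $S\cup\{r\}$ from Step~\ref{st:mst}. The complete route $(T,V)$ is in $\cF$. We have $d(T)\le\sum_{i\in S}d(\pred(i),i)$ and $d(i,T)\le d(\pred(i),i)$ for all copies $i$. By Lemmas~\ref{lem:pred} and~\ref{lem:subadd}, the expected cost of this route is at most $2B_1(N)\le2\xi L(N)$.
\end{proof}

\subsection{Concatenating the Routes.}\label{sec:concat}

The arc lengths in Step~\ref{st:path} follow~\cite{GK}, except for the term $+1$. This term appears because an active vertex always waits for its own attachment edge, however small its probability is.

\begin{lemma}\label{lem:concat}
Let $F_0,F_1,\dots,F_a$ be routes, where $F_0$ is empty and $F_a$ is complete. In polynomial time one can find a master tour $\pi$ with
$$\elat_\pi\le\sum_{k=1}^ac(F_k)\,\big(w(F_{k-1})+w(F_k)+1\big).$$
\end{lemma}
\begin{proof}
Write $F_k=(T_k,U_k)$ and $V_k=U_k\setminus\bigcup_{j<k}U_j$. The sets $V_1,\dots,V_a$ partition $V$. Attach each $v\in V_k$ as a new leaf to its nearest vertex of $T_k$. Double all edges and fix an Euler tour from $r$. Each of the two directions of this tour orders the new leaves, and hence $V_k$. The master tour lists $V_1,\dots,V_a$ in turn, each in one of its two orders.

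Given the active set $A$, delete the round trips to the inactive new leaves. The $k$-th Euler tour becomes a closed walk of length $2D_k$, where
$$D_k=d(T_k)+\sum_{v\in V_k\cap A}d(v,T_k).$$
By the triangle inequality, an active vertex $v\in V_k$ has latency at most $\sum_{j<k}2D_j+R_v$, where $R_v$ is the time at which the $k$-th walk reaches its leaf. The values of $R_v$ for the two directions average to $D_k$. For each $k$ we choose the direction with the smaller value of $\sum_{v\in V_k}p_v\,\E[R_v\mid v\in A]$. This value is easy to compute by linearity of expectation.

By independence, for $v\in V_k$ we have $\E[D_j\mid v\in A]\le c(F_j)$ when $j<k$, and $\E[D_k\mid v\in A]\le c(F_k)+d(v,T_k)$. Hence
\begin{align*}
\elat_\pi&\le\sum_k\sum_{v\in V_k}p_v\Big(\sum_{j<k}2c(F_j)+c(F_k)+d(v,T_k)\Big)\\
&\le\sum_kc(F_k)\Big(\sum_{j\ge k}p(V_j)+\sum_{j>k}p(V_j)+1\Big).
\end{align*}
The sets $V_j$ with $j>k$ are disjoint from $U_k$, so their total mass is at most $w(F_k)$. In the same way, $\sum_{j\ge k}p(V_j)\le w(F_{k-1})$.
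\end{proof}

\begin{lemma}\label{lem:path}
The path found in Step~\ref{st:path} has length at most
$$\gamma\int_0^{b^*}f(b)\,db+\Big(1+\frac1{\ln\gamma}\Big)b^* .$$
\end{lemma}
\begin{proof}
Let $F^*\in\cF$ be a complete route of cost $b^*$. If $b^*=0$, the arc from the empty route to $F^*$ has length zero. So assume $b^*>0$.

The minimum defining $f(b)$ is a linear program with two constraints besides non-negativity, so it is attained by a distribution on at most two routes. We may assume that neither of them is at least as good as the other in both $c$ and $w$. Then $c$ and $w$ have non-positive covariance. Thus for each $b\ge 0$ there is a random route $F(b)\in\cF$ with
$$\E[c(F(b))]\le b,\qquad\E[w(F(b))]=f(b),\qquad\E[c(F(b))\,w(F(b))]\le b\,f(b).$$

Fix $\theta\in[0,1]$ and an integer $a\geq0$, and let $t_k=b^*\gamma^{-k-\theta}$. Consider the walk that starts at the empty route and visits $F(t_a),F(t_{a-1}),\dots,F(t_0),F^*$, where the random routes are drawn independently. The route that follows $F(t_k)$ has expected cost at most $\gamma t_k$; for $k=0$ this holds because $b^*\le\gamma t_0$. So the expected length of the walk is at most
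$$t_aN+\sum_{k=0}^a\big((1+\gamma)\,t_kf(t_k)+t_k\big)+b^* .$$
Arc lengths are non-negative, so this also bounds the length of a shortest path. Let $a\to\infty$ and then average over a uniform $\theta\in[0,1]$. Every non-negative measurable function $g$ satisfies
$$\int_0^1\sum_{k\ge0}g(t_k)\,d\theta=\frac1{\ln\gamma}\int_0^{b^*}\frac{g(b)}b\,db .$$
The lemma follows, since $(1+\gamma)/\ln\gamma=\gamma$.
\end{proof}

\subsection{Overall Analysis.}\label{sec:overall}

We first finish the analysis of the rounded instance.

\begin{lemma}\label{lem:rounded}
On the rounded instance, the tour $\pi$ satisfies $\elat_\pi\le(1+\alpha)\,\xi\,\gamma\beta\cdot\opt$.
\end{lemma}
\begin{proof}
Let $b_\ell=\xi\beta L(\alpha\ell)$, so that $0=b_0\le b_1\le\dots\le b_m$. By Lemmas~\ref{lem:round} and~\ref{lem:value}, we have $f(b)\le\alpha(m-\ell)+3/8$ for all $b\ge b_\ell$. Therefore
$$\int_0^{b^*}f(b)\,db-\frac38\,b^*\ \le\ \sum_{\ell=0}^{m-1}(b_{\ell+1}-b_\ell)\,\alpha(m-\ell)\ =\ \alpha\sum_{\ell=1}^mb_\ell\ \le\ \xi\beta\Big(\int_0^NL(M)\,dM+\alpha L(N)\Big),$$
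where the last step uses that $L$ is non-decreasing. Lemmas~\ref{lem:concat} and~\ref{lem:path}, together with $b^*\le2\xi L(N)$, now give
$$\elat_\pi\le\xi\gamma\beta\Big(\int_0^NL(M)\,dM+\alpha L(N)\Big)+2\xi\Big(\frac{3\gamma}8+1+\frac1{\ln\gamma}\Big)L(N).$$
We have $3.5911<\gamma<3.5912$ and $1/\ln\gamma=\gamma/(\gamma+1)<0.7823$. So
$$2\Big(\frac{3\gamma}8+1+\frac1{\ln\gamma}\Big)<6.258<\gamma\beta ,$$
and Lemma~\ref{lem:lb} completes the proof.
\end{proof}

From now on, $V$, $p$ and $\opt$ refer to the original instance. The effect of rounding the probabilities is covered by the following known fact.

\begin{lemma}[{\cite[Lemmas 2.2 and 2.3]{GNN}}]\label{lem:perturb}
Let $0<\theta\le1$, and suppose $\theta p_v\le p'_v\le p_v$ for all vertices $v$. Then the expected latency of any master tour under $p'$ is between $\theta^3$ and $1$ times its expected latency under $p$.
\end{lemma}

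\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\opt_X$ be the optimal value on $X$ with the original probabilities. For $v\in X$ we have $\alpha\le\varepsilon p_v$, so the rounded probability is at least $(1-\varepsilon)p_v$. By Lemmas~\ref{lem:rounded} and~\ref{lem:perturb}, the expected latency $E_X$ of $\pi$ under the original probabilities satisfies
$$E_X\le(1-\varepsilon)^{-3}(1+\alpha)\,\xi\,\gamma\beta\cdot\opt_X .$$

The vertices of $Y$ are handled along the lines of~\cite{GNN}. Let $E_Y=\sum_{v\in Y}p_v\,d(r,v)$. Every active vertex $v$ has latency at least $d(r,v)$, and removing $Y$ from a master tour delays no vertex of $X$. Hence $\opt\ge\opt_X+E_Y$.

In our tour, the latency of an active $v\in Y$ is at most twice the length of $\pi_{A\cap X}$, plus $2d(r,v')$ for each other active $v'\in Y$, plus $d(r,v)$. The expected length of $\pi_{A\cap X}$ is at most $E_X$. Using independence and $p(Y)\le\varepsilon$, the vertices of $Y$ contribute at most $\varepsilon(2E_X+2E_Y)+E_Y$ to the objective. So the returned tour has expected latency at most
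$$(1+2\varepsilon)(E_X+E_Y)\ \le\ \frac{(1+2\varepsilon)(1+\varepsilon^2)}{(1-\varepsilon)^3}\,\xi\,\gamma\beta\cdot\opt .$$
Finally, $\gamma\beta<3.5912\cdot1.7458<6.2696$, and $\xi\to1$ as $K\to\infty$ and $\varepsilon\to0$. We can therefore fix absolute constants $\varepsilon$ and $K$ for which the ratio is at most $6.27$.
\end{proof}

\appendix

\section{Choice of $H$ in Lemma~\ref{lem:H}}\label{app:H}

Let $R=4\sigma=14/5$, and let $\Gamma_j$ be the sum of $j$ independent exponential variables of rate $R$. If the number of terms is instead an independent geometric variable on $\{1,2,\dots\}$ with success probability $\theta$, then the sum is exponential with rate $\theta R$. The choices $\theta=5/14$, $1/4$ and $1/2$ give the rates $1$, $\sigma$ and $2\sigma$. For $j\ge1$ define
$$a_j=\beta\cdot\frac5{14}\Big(\frac9{14}\Big)^{j-1}=0.6235\,\Big(\frac9{14}\Big)^{j-1},\qquad
b_j=\sigma\cdot\frac14\Big(\frac34\Big)^{j-1}=0.175\,\Big(\frac34\Big)^{j-1},$$
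and
$$k_1=a_1-b_1,\qquad k_2=a_2-b_2,\qquad k_3=\frac78-k_1-k_2,\qquad k_j=2^{-j}\quad(j\ge4).$$
Numerically, $k_1=0.4485$, $k_2=0.26957\ldots$ and $k_3=0.15692\ldots$. The sequence $(k_j)$ is decreasing and sums to one. Let $|H|$ be distributed as $\Gamma_j$ with probability $k_j$, and give $H$ an independent uniform sign.

\paragraph{Property (i).}
The density of $|H|$ at $h$ equals $R\cdot\E[k_{1+\Pi}]$, where $\Pi$ is Poisson with mean $Rh$. This is non-increasing in $h$ because $(k_j)$ is decreasing. So among all sets of a given measure, the interval centered at zero is the most likely to contain $H$. Also, $k_1+\dots+k_j\le1-2^{-j}$ for all $j$. Thus $|H|$ stochastically dominates an exponential variable of rate $2\sigma$, and
$$\Pr[H\in J]\le\Pr\big[|H|\le|J|/2\big]\le1-e^{-\sigma|J|}.$$

\paragraph{Property (ii).}
We have $\sum_jjk_j=1+(1-k_1)+(1-k_1-k_2)+\frac14<2.084$. So $\E|H|<2.084/2.8<0.745$.

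\paragraph{Property (iii).}
Let $\phi_j=\E[C(\Gamma_j)]$. This sequence is bounded and non-negative, and it satisfies $\phi_{i+j}\le\phi_i+\phi_j$. With $s_j=a_j-b_j-k_j$, the inequality to be proved is
\begin{equation}\label{eq:goal}
\sum_{j\ge1}s_j\phi_j\ge0 .
\end{equation}
By construction $s_1=s_2=0$. The values $s_3,\dots,s_8$ are positive and are listed in Table~\ref{tab:values}. For $j\ge9$ we have $s_j<0$. For $j=9$ this is a direct calculation, and for $j\ge10$ it follows from $a_{10}<0.012<b_{10}$ and $9/14<3/4$.

We first reduce the negative terms to finitely many. Put
$$\Delta_9=|s_9|,\qquad\Delta_j=\sum_{i\ge0}|s_{j+4i}|\quad(10\le j\le13),\qquad\Delta_4=\sum_{j=10}^{13}\sum_{i\ge0}i\,|s_{j+4i}| .$$
Since $\phi_{j+4i}\le\phi_j+i\phi_4$, we have
\begin{equation}\label{eq:fold}
\sum_{j\ge9}|s_j|\,\phi_j\le\Delta_4\phi_4+\sum_{j=9}^{13}\Delta_j\phi_j .
\end{equation}
For $j\geq9$, the number $|s_j|=b_j+2^{-j}-a_j$ is a combination of three geometric sequences. Summing them gives
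\begin{align*}
\Delta_j&=\frac{256}{175}\,b_j+\frac{16}{15}\,2^{-j}-\frac{38416}{31855}\,a_j\qquad(10\le j\le13),\\
\Delta_4&=4\cdot\frac{256}{175}\,b_{14}+2\cdot\frac{16}{15}\,2^{-14}-\frac{14}5\cdot\frac{38416}{31855}\,a_{14}.
\end{align*}

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|c|c|c|}
\hline
$j$ & 3 & 4 & 5 & 6 & 7 & 8\\ \hline
$10^4s_j$ (to two decimals) & 23.05 & 293.17 & 198.65 & 113.02 & 50.48 & 10.24\\
lower bound used & 23 & 293 & 194 & 113 & 50 & 10\\ \hline\hline
$j$ & 4 & 9 & 10 & 11 & 12 & 13\\ \hline
$10^4\Delta_j$ (to two decimals) & 177.15 & 12.86 & 61.64 & 58.73 & 52.46 & 44.94\\
upper bound used & 178 & 13 & 62 & 59 & 53 & 45\\ \hline
\end{tabular}
\caption{The positive coefficients $s_j$ and the aggregated negative coefficients $\Delta_j$.}\label{tab:values}
\end{table}

Subadditivity gives the following five inequalities:
\begin{align*}
13\,\phi_9&\le10(\phi_3+\phi_6)+3(\phi_4+\phi_5),\\
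62\,\phi_{10}&\le62(\phi_5+\phi_5),\\
59\,\phi_{11}&\le50(\phi_4+\phi_7)+9(\phi_5+\phi_6),\\
53\,\phi_{12}&\le47(\phi_6+\phi_6)+6(\phi_3+\phi_4+\phi_5),\\
45\,\phi_{13}&\le10(\phi_5+\phi_8)+7(\phi_3+\phi_5+\phi_5)+28(\phi_4+\phi_4+\phi_5).
\end{align*}
We sum them and add $178\,\phi_4$ to both sides. By~\eqref{eq:fold} and Table~\ref{tab:values},
$$10^4\sum_{j\ge9}|s_j|\,\phi_j\ \le\ 23\phi_3+293\phi_4+194\phi_5+113\phi_6+50\phi_7+10\phi_8\ \le\ 10^4\sum_{j=3}^8s_j\phi_j .$$
This proves~\eqref{eq:goal}, and with it Lemma~\ref{lem:H}.\qed

\end{document}
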